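# Exact Incremental Computation of the Dip Statistic

Claude

*Autonomous unpublished manuscript*

## Abstract

The dip test is a standard means of deciding when a cluster should be divided, and on a data stream it has to be repeated as new data arrive. Existing methods either recompute the statistic in linear time or approximate it. We show that the exact dip of a weighted univariate sample of size $n$ can be maintained under insertions and deletions with $\mathcal{O}(\log^2 n)$ arithmetic operations per update in the worst case, using $\mathcal{O}(n)$ memory. The same structure returns the exact distance to the $k$-modal distributions in $\mathcal{O}(k^2\log^3 n)$ operations.

The excess mass, through which the dip can be defined, behaves very differently. Unless the Online Matrix-Vector conjecture fails, insertions and evaluations of the excess mass at a requested level cannot both be done in amortised time $\mathcal{O}(n^{1/2-\epsilon})$, for any $\epsilon>0$.

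## 1 Introduction

The *dip* (Hartigan and Hartigan, 1985) is the distance, in the supremum norm, from a distribution function to the unimodal distributions. It involves no bandwidth, and has become a common splitting criterion in clustering (Kalogeratos and Likas, 2012; Maurus and Plant, 2016). The streaming algorithm of Hofmeyr et al. (2016) applies it to the projected data in a leaf of a hierarchy whenever that leaf receives a datum. Those authors regard the dip as a statistic with no incremental form, and replace it by a lower bound computed from a fixed number of intervals.

Their concern has two parts: the sample has to be stored, and all of it has to be processed again after each arrival. Storage is often acceptable, for instance when the sample is a long sliding window. We ask whether the second cost is real. Can the exact dip be updated without revisiting the sample?

There are reasons to expect that it cannot. An insertion changes the empirical distribution function everywhere, and can move the best mode from one end of the sample to the other. Moreover, twice the dip is the supremum, over all density levels, of a difference between two excess masses. We will see that even one of these excess masses, at one level, is conditionally hard to maintain.

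Nevertheless the answer is positive. For a stored, weighted, univariate sample we obtain: (i) a formula for the dip which involves no search over levels; (ii) a deterministic structure which maintains the exact dip in $\mathcal{O}(\log^2 n)$ operations per update, where the best bound known to us is $\mathcal{O}(n)$; (iii) an extension to any number of modes; and (iv) a conditional lower bound of $n^{1/2-o(1)}$ for the excess mass, together with a matching upper bound. The results are theoretical, and we report no timings.

Section 2 reviews earlier work, and Section 3 states the problem and the main theorem. Section 4 develops the geometry on which the method rests. Section 5 gives the algorithm and its complexity, and Section 6 treats the excess mass. We conclude in Section 7. The remaining proofs are in the appendix.

## 2 Related Work

The standard algorithm for the dip (Hartigan, 1985) works on a sorted sample, and narrows a candidate modal interval using convex minorants and concave majorants. The excess mass is due to Müller and Sawitzki (1991), and its equivalence with the dip is discussed by Cheng and Hall (1998). Krause and Liebscher (2005) study how the dip varies with the data, for use in projection pursuit. For several modes, the taut string minimises modality within a band around the empirical distribution (Davies and Kovac, 2004), and Cullinan (2019) computes best uniform approximations with a given number of convex and concave sections. These methods process a fixed sample. The summary of Hofmeyr et al. (2016) is incremental and of bounded size, but it is not exact.

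Some related statistics can be maintained exactly. Dos Reis et al. (2016) update a two sample Kolmogorov-Smirnov statistic using a search tree. Cultrera di Montesano et al. (2024) maintain the persistence diagram of a time series under local changes. The dip, however, depends on the persistence of a cumulative sum after every possible linear trend has been removed.

The closest work in technique is that of Overmars and van Leeuwen (1981), who maintain a planar convex hull in $\mathcal{O}(\log^2 n)$ time, and of Tatti (2021), who adapts their method to ROC curves, where an insertion translates part of the curve. We use the same tree of hulls. Access to hulls does not in itself give access to distances between them. For example, the fully dynamic algorithm of Chan (2003) for planar width takes about $\sqrt n$ time per update. The new ingredients here are Propositions 3 and 4, which reduce modality to distances from convexity, and Lemma 6, which allows those distances to be maintained at the same cost as the hulls.

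## 3 Problem Description

The sample consists of values $\xi_1<\dots<\xi_n$ with positive weights $w_1,\dots,w_n$. Ties are represented by adding weights. Let $W_i=w_1+\dots+w_i$, with $W_0=0$ and $W=W_n$, and let $F$ be the weighted empirical distribution function.

A density has at most $k$ modes if it is alternately non-decreasing and non-increasing on $2k$ consecutive closed intervals covering $\mathbb{R}$. Let $\mathcal{U}_k$ consist of the weak limits of distribution functions with such densities, and define
$$\mathrm{Dip}_k(F)=\inf_{U\in\mathcal{U}_k}\|F-U\|_\infty .$$
Then $\mathrm{Dip}=\mathrm{Dip}_1$ is the dip of Hartigan and Hartigan (1985), whose definition allows an atom at the mode. The excess mass for $c$ intervals at level $\lambda\ge0$ is
$$E_c(\lambda)=\sup\sum_{i=1}^c\big(F(I_i)-\lambda|I_i|\big),$$
where the supremum is over disjoint, possibly empty, intervals. A level which maximises $E_2-E_1$ is also of interest, since Hofmeyr et al. (2016) use it in locating their split.

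We count arithmetic operations and comparisons at unit cost.

**Theorem 1** *There is a deterministic data structure of size $\mathcal{O}(n)$, built from a sorted sample in $\mathcal{O}(n)$ time, with the following worst case costs.*

*(a) Inserting a value, deleting a value or changing a weight takes $\mathcal{O}(\log^2 n)$ time.*

*(b) Computing $\mathrm{Dip}(F)$, and a level which maximises $E_2-E_1$, takes $\mathcal{O}(\log^2 n)$ time.*

*(c) For any $k\ge1$ and $\delta\ge0$ supplied with the query, deciding whether $\mathrm{Dip}_k(F)>\delta$ takes $\mathcal{O}(k\log^2 n)$ time. Computing $\mathrm{Dip}_k(F)$ takes $\mathcal{O}(k^2\log^3 n)$ time.*

Sliding windows are covered directly. So are forgetting factors, including adaptive ones, because shrinking all earlier weights by a common positive factor has the same effect on $F$ as inflating the later weights. The dips of all $n$ initial segments of a stream can be found in $\mathcal{O}(n\log^2 n)$ time, where recomputation takes quadratic time. This sequence is what must be simulated in order to calibrate a test which is repeated after every arrival.

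## 4 Methodology

We represent $WF$ by a *chain* of $N=2n$ vertices $(x_a,y_a)$. Vertex $2i-1$ is $(\xi_i,W_{i-1})$ and vertex $2i$ is $(\xi_i,W_i)$. No three vertices share an abscissa. For small $\eta>0$, the *$\eta$-chain* is obtained by moving these two abscissae to $\xi_i-\eta$ and $\xi_i+\eta$ respectively. A *range* $[i,j]$ is a set of consecutive vertices.

For a slope $\lambda\in\mathbb{R}$ put $H_\lambda(a)=y_a-\lambda x_a$. At slope $\lambda$, a pair $a\le b$ *rises* by $H_\lambda(b)-H_\lambda(a)$ and *falls* by $H_\lambda(a)-H_\lambda(b)$. We use throughout that rises are non-increasing in $\lambda$, and falls non-decreasing.

Section 4.1 expresses $\mathrm{Dip}_k$ through rises and falls. Section 4.2 reduces it to distances from convexity and concavity, and Section 4.3 shows how these distances can be maintained.

### 4.1 Witnessing Multimodality

**Zigzag** A *zigzag* of order $m$ and size $t\ge0$ consists of pairs
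$$a_0<b_0\le a_1<b_1\le\dots\le a_m<b_m$$
and slopes $\lambda_1,\dots,\lambda_m$ with the following property. At slope $\lambda_j$, whichever of pairs $j-1$ and $j$ has even index rises by more than $t$, and the other falls by more than $t$.

Let $T_k$ be the supremum of the sizes of zigzags of order $2k$, or zero if there are none. As the inequalities are strict, such a zigzag of size $t\ge0$ exists if and only if $t<T_k$. The following is a form of taut string duality (Davies and Kovac, 2004). We prove it in the appendix so as to cover weights and atoms.

**Lemma 2** *For all $k\ge1$, $T_k=2W\,\mathrm{Dip}_k(F)$.*

We write $T=T_1$. In a zigzag of order two, both slopes may be replaced by the smaller one. Thus $T$ is determined by a rise, a fall and a rise at a common slope.

### 4.2 Reducing Modality to Convexity

For $a<b<c$, let $h(a,b,c)$ be the signed vertical distance of vertex $b$ above the chord from $a$ to $c$. For every $\lambda$,
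$$h(a,b,c)=\theta\{H_\lambda(b)-H_\lambda(a)\}+(1-\theta)\{H_\lambda(b)-H_\lambda(c)\},\qquad \theta=\frac{x_c-x_b}{x_c-x_a}.\tag{1}$$
The *slope* of the triple is that of its chord. At this slope both terms in braces equal $h$.

**Defect** A triple is a *bump* of height $h$ if $h>0$, and a *dent* of depth $-h$ if $h<0$. Its middle vertex is its *apex*. The *defects* $D^+(u)$ and $D^-(u)$ of a range $u$ are the greatest height of a bump in $u$ and the greatest depth of a dent in $u$, or zero if there is none.

Equivalently, $D^+(u)$ is the greatest height of a vertex above the lower convex hull of $u$. Two consequences of (1) will be used repeatedly, as will their counterparts for dents.

**(P1)** Let $t\ge D^+(u)$ and let $a<b<c$ lie in $u$. If $(a,b)$ rises by more than $t$, then at the same slope $(b,c)$ falls by at most $t$.

**(P2)** Suppose that at some slope a rise of at least $s>0$ is followed by a fall of at least $s$. Joining the two pairs at the higher of their inner endpoints preserves both inequalities, and gives a bump of height at least $s$.

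Let $A(e)=D^+[1,e]$ and $B(f)=D^-[f,N]$. By (P2), $T\le A(N)$ and $T\le B(1)$. Let $b_e$ be the apex of any highest bump in $[1,e]$, with $b_e=1$ if $A(e)=0$. The key to the dip is to measure the concave defect from this apex, and not from $e$.

**Proposition 3** *For $2\le e\le N$,*

*(i) $T\ge\min\{A(e),B(b_e)\}$;*

*(ii) if $A(e-1)<T$, then $B(b_e)\ge T$.*

*Consequently $T$ lies between $A(e)$ and $B(b_e)$ for every such $e$, and*
$$2W\,\mathrm{Dip}(F)=\max_e\,\min\{A(e),B(b_e)\}.$$

For several modes we restart at the apex repeatedly. The *scan* at threshold $t\ge0$ begins with $f_0=1$. For odd $j$, step $j$ finds the first $e_j$ with $D^+[f_{j-1},e_j]>t$, and sets $f_j$ to the apex of a highest bump in that range. Even steps do the same with $D^-$ and a deepest dent. The scan stops when no such $e_j$ exists.

**Proposition 4** *The scan at threshold $t$ completes at least $2k$ steps if and only if $T_k>t$.*

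### 4.3 Merging Adjacent Ranges

In this subsection we work with the $\eta$-chain, whose abscissae are strictly increasing. Let $u=[i,j]$ and $v=[j,l]$ be ranges with a common endpoint, where $i<j<l$, and let $w=[i,l]$. Write $R_u(\lambda)$ for the greatest rise in $u$ at slope $\lambda$, and $Q_v(\lambda)$ for the greatest fall in $v$.

**Lemma 5** *If $\min_uH_\lambda=\min_vH_\lambda$, then*
$$D^+(w)=\max\{D^+(u),\,D^+(v),\,R_u(\lambda),\,Q_v(\lambda)\}.$$

The slope in the lemma is that of the common tangent of the two lower hulls, and is easily found. The difficulty lies in $R_u(\lambda)$. Up to scaling it is an excess mass, the very quantity which Section 6 shows to be expensive. However, the lemma needs its value only when that value exceeds $D^+(u)$. It turns out that in all such cases a best pair passes through one fixed vertex.

**Pivot** For a vertex $m$ of $u=[i,j]$, let
$$R_u^m(\lambda)=\max_{[m,j]}H_\lambda-\min_{[i,m]}H_\lambda .$$
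We call $m$ a *pivot* of $u$ if $R_u^m(\lambda)=R_u(\lambda)$ for every $\lambda$ such that $R_u(\lambda)>D^+(u)$.

Since $R_u^m\le R_u$, we may replace $R_u$ by $R_u^m$ in Lemma 5 when $m$ is a pivot. Either endpoint of a single edge is a pivot. The next result shows that every range has a pivot, and that it can be chosen from only three candidates.

**Lemma 6** *Let $m_u$ and $m_v$ be pivots of $u$ and $v$. Associate the candidates $m_u$, $j$ and $m_v$ with the functions $R_u^{m_u}$, $R_w^j$ and $R_v^{m_v}$ respectively. For each function, take the least slope at which it is at most $D^+(w)$. A candidate for which this slope is greatest is a pivot of $w$.*

Neither lemma uses monotonicity of the ordinates. The reflection $x\mapsto-x$ exchanges rises with falls and preserves $D^+$, while $y\mapsto-y$ exchanges $D^+$ with $D^-$. Together they generate four *orientations* of the chain.

**Record** The *record* of a range $[i,j]$ contains its lower and upper hulls, a highest bump and a deepest dent. For each orientation it also contains a pivot $m$, the lower hull of the vertices up to $m$, and the upper hull of the vertices from $m$ onwards.

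Hulls are stored as balanced trees of edge vectors, and vertices by their position relative to the start of the range. A record is therefore unaffected when its range is translated.

**Proposition 7** *The record of $w$ can be obtained from those of $u$ and $v$, without altering them, in $\mathcal{O}(\log|w|)$ time and additional space.*

## 5 The Incremental Dip Algorithm

The edges of the chain are stored in order at the leaves of an AVL tree, and every node holds the record of the range below it. We treat $\eta$ as an infinitesimal. Each comparison in Proposition 7 involves a bounded number of vertices, and so amounts to finding the sign of a polynomial of bounded degree in $\eta$ for small $\eta>0$. Since $h$ is continuous at $\eta=0$, the stored triples give the defects of the original chain and, when these are positive, their apexes. The queries use only these values.

Algorithm 1 computes $T$. It performs two binary searches at once, one on $A$ and one on $B$. Proposition 3 guarantees that each comparison advances one of them.

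```
Algorithm 1: Dip Query

u = v = root;  P = Q = empty;  best = 0;
while neither u nor v is a leaf do
    e = vertex shared by the children of u;
    f = vertex shared by the children of v;
    P' = merge(P, left(u));       [gives A(e) and b_e]
    Q' = merge(right(v), Q);      [gives B(f)]
    if b_e <= f then
        [the smaller of A(e), B(f) is at most T]
        best = max{best, min{A(e), B(f)}};
        if A(e) <= B(f) then (u, P) = (right(u), P')
                        else (v, Q) = (left(v), Q');
    else
        [the larger of A(e), B(f) is at least T]
        if A(e) >= B(f) then u = left(u) else v = right(v);
    end
end
[Suppose u = [e-1, e] is a leaf. The case of v is symmetric]
return max{best, min{A(e), B(b_e)}}.
```

To verify the algorithm, write $u=[e_0,e_1]$ and $v=[f_0,f_1]$. The variables P and Q hold the records of $[1,e_0]$ and $[f_1,N]$. We claim that
$$\max\{A(e_0),B(f_1)\}\le\text{best}\le T\le\min\{A(e_1),B(f_0)\}.$$
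This holds initially. If $b_e\le f$ then $B(b_e)\ge B(f)$, and so $T\ge\min\{A(e),B(f)\}$. Otherwise $B(b_e)\le B(f)$, and so $T\le\max\{A(e),B(f)\}$. Each branch therefore preserves the claim.

The returned value is at most $T$ by Proposition 3(i). If $\text{best}<T$ when the loop ends, then $A(e-1)<T\le A(e)$, and Proposition 3(ii) shows that $T$ is returned. If only $v$ is a leaf, we apply the same rule after the half turn $(x,y)\mapsto(-x,-y)$, which preserves slopes and $T$ and exchanges bumps with dents.

When $T>0$, the answer is the smaller of the height of a bump and the depth of a dent which the algorithm has identified. Let $\sigma$ be the smaller of their slopes. We show in the appendix that $\sigma/W$ maximises $E_2-E_1$. When $T=0$ every level does so.

### 5.1 Computational Complexity

We now complete the proof of Theorem 1. By Proposition 7, a node of height $g$ takes $\mathcal{O}(g+1)$ time and space. The subtrees of height $g$ in an AVL tree are disjoint, and their sizes grow exponentially in $g$. The total time and space are therefore $\mathcal{O}(n)$.

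An update changes $\mathcal{O}(1)$ edge vectors. After rebalancing, we recompute the records of the $\mathcal{O}(\log n)$ nodes whose subtrees have changed, at a cost of $\mathcal{O}(\log^2 n)$. Storage created for a record is used only by that node and its ancestors. These are recomputed together, so the old storage can be released. This proves (a).

Algorithm 1 makes $\mathcal{O}(\log n)$ merges in its loop. Every range is a union of $\mathcal{O}(\log n)$ nodes, so the last line also takes $\mathcal{O}(\log n)$ merges. This proves (b).

For a step of the scan we accumulate, from the left, the $\mathcal{O}(\log n)$ nodes which cover $[f_{j-1},N]$. We then descend into the first node which takes the defect above $t$. This requires $\mathcal{O}(\log n)$ merges and $\mathcal{O}(\log n)$ comparisons of the form $D>t$, where $D$ is a defect. By Proposition 4, we can thus decide whether $T_k>t$ in $\mathcal{O}(k\log^2n)$ time.

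To find $T_k$ itself we use parametric search (Megiddo, 1979). One decision shows whether $T_k=0$. If it is not, run the scan for $2k$ steps, answering each comparison $D>t$ according to whether $D\ge T_k$. Each answer costs one decision, at threshold $D$. The answers are correct for all $t$ slightly below $T_k$, so the $2k$ steps are completed. Let $D^*$ be the least defect which received a positive answer. If $D^*>T_k$, the answers would also be correct for $t=T_k$, contradicting Proposition 4. Hence $T_k=D^*$. There are $\mathcal{O}(k\log n)$ comparisons, which proves (c).

## 6 The Cost of the Excess Mass

A natural approach to the dip would be to maintain $E_1$ and $E_2$, and to search over levels. We now show that, under a standard hypothesis, no structure which evaluates $E_1$ at arbitrary levels can match Theorem 1.

In the *Online Matrix-Vector* problem an algorithm receives an $m\times m$ Boolean matrix, followed by $m$ Boolean vectors. It must output the Boolean product of the matrix with each vector before it receives the next. The conjecture of Henzinger et al. (2015) states that for no $\epsilon>0$ can this be done in total time $\mathcal{O}(m^{3-\epsilon})$ with error probability at most $1/3$.

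**Theorem 8** *Assume the Online Matrix-Vector conjecture, and let $\epsilon>0$. No word RAM data structure supports both insertions and exact evaluation of $E_1(\lambda)$, at rational levels supplied with the query, in amortised time $\mathcal{O}(n^{1/2-\epsilon})$. This holds even for unweighted samples of distinct integers with $\mathcal{O}(\log n)$ bits.*

*Conversely, insertions, deletions and such evaluations can be supported in amortised time $\mathcal{O}(\sqrt n\log^2n)$.*

The hard samples consist of about $\sqrt n$ distant groups with nearly equal excess mass, arranged so that the best group depends irregularly on the level. No single vertex serves all levels there. Our structure avoids the difficulty because it needs a greatest rise only when that rise exceeds the defect of its range.

## 7 Conclusions

For a stored univariate sample, the exact dip can be updated within the time bound of the classical dynamic convex hull. The distance to the $k$-modal distributions can also be maintained in polylogarithmic time for each fixed $k$. Under the Online Matrix-Vector conjecture, the excess mass requires polynomially more time than either.

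The method uses linear memory, so bounded summaries remain appropriate when the sample cannot be stored. It also treats projected values as fixed once they have been inserted, and does not project old data onto a new direction. We have not determined whether $\log^2n$ is optimal. Nor do our results cover the statistics $\sup_\lambda\{E_{c+1}(\lambda)-E_c(\lambda)\}$ for $c\ge2$, which require all modes to be visible at a single level.

## Appendix A. Proofs

**Proof of Lemma 2.** Suppose that there is a zigzag of order $2k$ and size $t$, and that some $U\in\mathcal{U}_k$ satisfies $\|F-U\|_\infty\le t/(2W)$. Choose $\eta$ so small that the zigzag persists on the $\eta$-chain, and so that $U$ is continuous at every $\xi_i\pm\eta$. The vertices of the $\eta$-chain lie on the graph of $WF$. Hence, of pairs $j-1$ and $j$, the mean slope of $WU$ exceeds $\lambda_j$ over the even one and is less than $\lambda_j$ over the odd one.

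These strict inequalities also hold for some distribution whose density has at most $k$ modes. At suitable interior points of the $2k+1$ intervals, that density then makes $2k$ strict alternating changes, of which the first is a decrease. This is impossible, and so $2W\,\mathrm{Dip}_k(F)\ge T_k$.

Conversely, let $t>T_k$, and fix $M>1$ with $W/(M-1)<t/(\xi_n-\xi_1+2)$. At each vertex of the $\eta$-chain, with $\eta<1$, centre a vertical gate of length $t$. Let $G$ be the shortest polygonal path from $(\xi_1-M,0)$ to $(\xi_n+M,W)$ through all the gates. Its slope can increase only at the top of a gate and decrease only at the bottom, since otherwise the path could be shortened.

Divide $G$ into maximal straight pieces. Call a piece a *valley* if it has two neighbours and both have greater slope. A valley runs from the bottom of one gate to the top of another. At its own slope, the corresponding pair of vertices therefore falls by exactly $t$, and so this slope is at least $t/(\xi_n-\xi_1+2)$. If an end piece has the least slope, then it joins height $0$ to the top of a gate, or the bottom of a gate to height $W$, or it is the whole path. In every case the least slope is positive. Thus $G/W$ defines a distribution function with a step density, and it is within $t/(2W)$ of $F$ outside the intervals $(\xi_i-\eta,\xi_i+\eta)$.

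Suppose that this density has more than $k$ modes. By the choice of $M$, the end pieces have smaller slope than any valley, so every mode is an inner piece. It runs from the top of one gate to the bottom of another, and at its own slope its pair of vertices rises by $t$. Take $k+1$ consecutive modes and the $k$ valleys between them. At the slope of each valley, that valley falls by $t$ and the two adjacent modes rise by more than $t$.

These slopes are bounded as $\eta\to0$. Indeed, a valley and its steeper left neighbour together cover two edges of the chain, and hence a gap between sample values, while $G$ increases by only $W$ in total. Returning to $\eta=0$ therefore changes the rises and falls by $\mathcal{O}(\eta)$. For small $\eta$ this gives a zigzag of order $2k$ and size greater than $T_k$, a contradiction.

So $G/W\in\mathcal{U}_k$ for all small $\eta$. The supports lie in a fixed interval, and so there is a weak limit $U\in\mathcal{U}_k$ along a sequence $\eta\to0$. By right continuity, $\|F-U\|_\infty\le t/(2W)$. $\square$

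Propositions 3 and 4 both depend on the following result, which shows that nothing is lost by restarting at an apex. Notice first that if $(a,b,c)$ is a highest bump of a range and has slope $\lambda$, then
$$H_\lambda(z)\le H_\lambda(b)\quad\text{for all } z\in[a,c],\tag{2}$$
since otherwise $(a,z,c)$ would be higher.

**Lemma 9** *Let $(a,b,c)$ be a highest bump in $[f,e]$, and let $s>D^+[f,e-1]$. Suppose that, at slope $\mu$, the range $[f,r]$ contains a rise of at least $s$ followed by a fall of at least $s$ which ends at $r$. Then $[b,r]$ contains a fall of at least $s$ at slope $\mu$.*

**Proof** By (P2) we may take the rise and the fall to be $(p,q)$ and $(q,r)$, and we have $r\ge e$. If $q\ge b$ there is nothing to prove, so let $q<b$. Let the bump have slope $\lambda$ and height $h=D^+[f,e]$. It suffices to show that $H_\mu(b)\ge H_\mu(q)$, as $(b,r)$ is then the required fall.

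Suppose that $\mu\ge\lambda$. Then $(b,c)$ falls by at least $h$ at slope $\mu$. If $h\ge s$, this pair is itself the required fall. If $h<s$, then (P1) in $[f,e]$ shows that $(q,c)$ falls by at most $h$, and so $H_\mu(b)\ge H_\mu(q)$.

Suppose that $\mu<\lambda$. If $q\ge a$, then $(q,b)$ has a non-negative rise at slope $\lambda$ by (2), and hence also at slope $\mu$. If $q<a$, then (P1) in $[f,e-1]$ shows that at slope $\mu$ the pair $(q,a)$ falls by at most $D^+[f,e-1]\le h$. The pair $(a,b)$ rises by at least $h$, so again $H_\mu(b)\ge H_\mu(q)$. $\square$

**Proof of Proposition 3.** (i) Let $(a,b,c)$ be a highest bump in $[1,e]$, with slope $\lambda$. Let $(p,q,r)$ be any dent with $p\ge b$, with slope $\mu$. Suppose that the height of the bump and the depth of the dent are both at least $s>0$. We exhibit a rise, a fall and a rise, each of at least $s$, at slope $\min\{\lambda,\mu\}$. This gives $T\ge s$.

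If $\mu\le\lambda$, take $(a,b)$, $(p,q)$ and $(q,r)$. If $\mu>\lambda$, then $(q,r)$ rises by at least $s$ at slope $\lambda$. When $H_\lambda(b)-H_\lambda(q)\ge s$, take $(a,b)$, $(b,q)$ and $(q,r)$. Otherwise $H_\lambda(r)>H_\lambda(b)$, so that $r>c$ by (2), and we take $(a,b)$, $(b,c)$ and $(c,r)$.

(ii) If $A(e)=0$, this is the inequality $B(1)\ge T$. Otherwise let $A(e-1)<s<T$, and take a rise, a fall and a rise of at least $s$ at a common slope. By Lemma 9, the fall can be replaced by one which begins at or after $b_e$ and still precedes the second rise. By (P2) for dents, $B(b_e)\ge s$. Now let $s\uparrow T$.

If $T>A(e)$ then (ii) gives $T\le B(b_e)$, so $T\le\max\{A(e),B(b_e)\}$ in all cases. When $T>0$, the maximum in the displayed formula is attained at the first $e$ with $A(e)\ge T$. $\square$

We can now justify the level reported in Section 5. For $\lambda\ge0$, the quantity $WE_c(\lambda/W)$ is the greatest total rise of $c$ non-overlapping pairs at slope $\lambda$. Suppose that the best two pairs exceed the best single pair by $s>0$. Comparison with each of the two, and with the pair spanning both, shows that both rises and the fall between them are at least $s$. Hence $W(E_2-E_1)\le T$ at every level.

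At slope $\sigma$, the proof of (i) together with (P2) gives $a<b<c<d$ with a rise, a fall and a rise of at least $T>0$. In particular $\sigma>0$. Let $(p,q)$ be a best single pair at this slope. If $q\le c$, add the pair $(c,d)$. If $p\ge b$, add the pair $(a,b)$. Otherwise replace $(p,q)$ by $(p,b)$ and $(c,q)$. In each case the total rise increases by at least $T$, so $\sigma/W$ is a maximiser.

**Proof of Proposition 4.** Suppose that $[f_0,N]$ contains a zigzag of order $m\ge1$ and size $t$. By (P2), the first step of the scan is completed. If $m\ge2$, let $\mu=\min\{\lambda_1,\lambda_2\}$. At slope $\mu$, pairs $0$, $1$ and $2$ rise, fall and rise by at least some $s>t$. Since $t\ge D^+[f_0,e_1-1]$, Lemma 9 replaces pair $1$ by a fall which begins at or after $f_1$ and ends no later than before. Thus $[f_1,N]$ contains a zigzag of order $m-1$ and size $t$ for the chain reflected by $y\mapsto-y$. Lemma 9 does not use monotonicity of the ordinates, so by induction the scan completes $m$ steps.

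Conversely, suppose that the scan completes $m$ steps. By the minimality of $e_j$, step $j$ finds a triple of the form $(a_j,f_j,e_j)$ with $a_j\ge f_{j-1}$. Let $\lambda_j$ be its slope. We claim that $f_{j+1}\ge e_j$ for $j<m$.

By reflection we may take $j$ odd. Write the bump as $(a,b,e)$, with slope $\lambda$, and the next dent as $(p,q,r)$, with slope $\mu$, so that $p\ge b$. Suppose that $q<e$. By (P1) in $[f_{j-1},e-1]$,
$$H_\lambda(q)\ge H_\lambda(b)-t>H_\lambda(e).\tag{3}$$
By (2) and (3), the pair $(p,q)$ falls by at most $t$ at slope $\lambda$, and therefore $\mu>\lambda$. Hence $(q,r)$ rises by more than $t$ at slope $\lambda$. This gives $H_\lambda(r)>H_\lambda(b)$, and so $r>e$ by (2). But (3) and $\mu>\lambda$ imply $H_\mu(e)<H_\mu(q)$. Then $(p,e,r)$ is a deeper dent than $(p,q,r)$, a contradiction. This proves the claim.

Now take $(a_1,f_1)$ as pair $0$ and $(f_m,e_m)$ as pair $m$. For $1\le j<m$, the pairs $(f_j,e_j)$ and $(a_{j+1},f_{j+1})$ both lie in $[f_j,f_{j+1}]$. They move in the required direction by more than $t$ at slopes $\lambda_j$ and $\lambda_{j+1}$ respectively. As pair $j$, choose the one belonging to the smaller slope if $j$ is odd, and to the larger slope if $j$ is even. The chosen pair serves at both slopes, so we have a zigzag of order $m$ and size $t$. $\square$

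**Proof of Lemma 5.** Let the common minimum be attained at $a\in u$ and $c\in v$. The lower hull of $w$ follows that of $u$ up to $a$, then the segment from $a$ to $c$, and then the lower hull of $v$. Hence $D^+(w)$ is the greatest of $D^+(u)$, $D^+(v)$ and $\max_{b\in[a,c]}\{H_\lambda(b)-H_\lambda(a)\}$. The last term is at most $\max\{R_u(\lambda),Q_v(\lambda)\}$.

For the reverse inequality, suppose that $R_u(\lambda)>D^+(u)$, and let $(a',b)$ attain $R_u(\lambda)$. Since $H_\lambda(a)\le H_\lambda(a')$, we have $H_\lambda(b)-H_\lambda(a)\ge R_u(\lambda)$. By (P1) this forces $a<b$. Also $b<c$, because $b\le j\le c$ and $H_\lambda(b)>H_\lambda(c)$. So $(a,b,c)$ is a bump of height $R_u(\lambda)$. The argument for $Q_v(\lambda)$ is symmetric. In every case we also obtain a highest bump of $w$, if there is one. $\square$

**Proof of Lemma 6.** Let $t=D^+(w)$. The three functions are continuous and non-increasing, vanish for large $\lambda$, and diverge as $\lambda\to-\infty$. The three slopes therefore exist. We have $R_w=\max\{R_u,R_w^j,R_v\}$ and $t\ge\max\{D^+(u),D^+(v)\}$. By the definition of a pivot, the greatest of the three slopes is thus
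$$\lambda^*=\min\{\lambda:R_w(\lambda)\le t\}.$$

Let $m$ be a candidate attaining $\lambda^*$. There are finitely many pairs, so some pair with $a^*\le m\le b^*$ rises by more than $t$ at every slope $\lambda<\lambda^*$. At slope $\lambda^*$ its rise is $t$, which is the greatest in $w$. It follows that
$$H_\lambda(a^*)\le H_\lambda(z)\le H_\lambda(b^*)\quad\text{for all }z\in[a^*,b^*]\tag{4}$$
at $\lambda=\lambda^*$, and hence at every smaller slope.

Now let $R_w(\lambda)>t$, so that $\lambda<\lambda^*$, and let $(a,b)$ attain $R_w(\lambda)$. If $b<a^*$, then $(b,a^*)$ falls by at most $t$ by (P1), while $(a^*,b^*)$ rises by more than $t$. Then $(a,b^*)$ has a greater rise than $(a,b)$, which is impossible. So $b\ge a^*$, and by (4) we may assume that $b\ge b^*$.

Similarly, if $a>b^*$, then $(b^*,a)$ falls by at most $t$ by (P1). This gives $H_\lambda(a^*)<H_\lambda(a)$, which is again impossible. So $a\le b^*$, and by (4) we may assume that $a\le a^*$. Thus a best pair satisfies $a\le m\le b$. $\square$

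The last preliminary is a standard simultaneous search (Overmars and van Leeuwen, 1981; Kirkpatrick and Snoeyink, 1995), which we include in the form we need.

**Lemma 10** *Let $\phi$ be non-decreasing and $\psi$ non-increasing, both continuous and piecewise linear. Suppose that their breakpoints are held in search trees of height at most $g$, and that values and linear pieces are available in constant time during a descent. If $\lambda^\circ=\min\{\lambda:\phi(\lambda)\ge\psi(\lambda)\}$ exists, it can be found in $\mathcal{O}(g+1)$ time.*

**Proof** Search for $\lambda^\circ$ in both trees, and let $\alpha$ and $\beta$ be the current breakpoints of $\phi$ and $\psi$. If $\phi(\alpha)\ge\psi(\beta)$, then $\lambda^\circ\le\max\{\alpha,\beta\}$. Otherwise $\lambda^\circ>\min\{\alpha,\beta\}$. In either case one search descends. When one search ends, its function is linear on a known interval containing $\lambda^\circ$. Each further breakpoint of the other function can then be compared with $\lambda^\circ$ in constant time, and it remains to solve a linear equation. $\square$

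**Proof of Proposition 7.** Each hull is an AVL tree of edge vectors, with subtree sums of displacement and of vertex index. Coordinates are therefore available during a descent, and an extreme vertex for a given slope is found in $\mathcal{O}(\log|w|)$ time. With path copying (Driscoll et al., 1989), splits and joins take $\mathcal{O}(\log|w|)$ time and space, and leave their arguments intact.

To merge two lower hulls with common endpoint $j$, apply Lemma 10 to
$$\phi(\lambda)=\min_uH_\lambda-H_\lambda(j),\qquad\psi(\lambda)=\min_vH_\lambda-H_\lambda(j).$$
Their breakpoints are the slopes of the hull edges. Cut each hull at its minimiser for the slope $\lambda^\circ$, and join the outer parts by the connecting edge, if the two minimisers differ. A hull consisting of a single vertex needs no merging. Upper hulls are treated symmetrically.

The slope $\lambda^\circ$ is the one required in Lemma 5. At this slope we evaluate $R_u^{m_u}$, and the corresponding expression for the falls in $v$, by four searches for an extreme vertex. This gives $D^+(w)$ and a highest bump. Reflection gives $D^-(w)$ and a deepest dent.

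For a range $[i',j']$ with candidate $m$, the slope in Lemma 6 is obtained from Lemma 10 with
$$\phi(\lambda)=\min_{[i',m]}H_\lambda-H_\lambda(m)+D^+(w),\qquad\psi(\lambda)=\max_{[m,j']}H_\lambda-H_\lambda(m).$$
For all three candidates, the necessary hulls are in the records of $u$ and $v$.

It remains to form the two hulls belonging to the new pivot. If the pivot is $j$, they are the lower hull of $u$ and the upper hull of $v$. If it is $m_u$, we keep the lower hull of $[i,m_u]$, and merge the upper hulls of $[m_u,j]$ and $v$. The case of $m_v$ is symmetric. Over the four orientations we have used a bounded number of operations, each of cost $\mathcal{O}(\log|w|)$. $\square$

**Proof of Theorem 8.** Let $(M_{jg})$ be an $m\times m$ Boolean matrix, and set $M_{0g}=0$, $L=40m^2$ and $p_j=2j^2+6j$. For each $g=1,\dots,m$, insert the *group* of points
$$gL+p_j-M_{jg},\qquad j=0,\dots,m.$$
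The gap between points $j-1$ and $j$ of a group lies in $[4j+3,4j+5]$. On receiving the $r$-th vector $v$, insert the point $gL-2r+v_g$ into group $g$, for every $g$. It becomes the leftmost point of its group, at a distance of $1$, $2$ or $3$ from the previous one.

For each $j=1,\dots,m$, let $\lambda=1/(4j+6)$ and evaluate $nE_1(\lambda/n)$, where $n$ is the current sample size. This is the maximum, over runs of consecutive points, of
$$1+\sum(1-\lambda\cdot\text{gap}),$$
where the sum is over the gaps in the run. A group has at most $2m+1$ points, and the gap between two groups is at least $L-2m^2-8m\ge(2m+1)/\lambda$. So some best run lies within a single group.

Within a group, the gaps to the left of point $j$ are less than $1/\lambda$, and those to its right are greater than $1/\lambda$. The best run therefore extends from the leftmost point to point $j$, and
$$nE_1(\lambda/n)=1+r+j-\lambda(p_j+2r)+\lambda\max_g\,(M_{jg}+v_g).$$
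The last maximum equals $2$ exactly when entry $j$ of the Boolean product is $1$. In total we make $\mathcal{O}(m^2)$ insertions and evaluations, with $n=\mathcal{O}(m^2)$. An amortised cost of $\mathcal{O}(n^{1/2-\epsilon})$, where we may assume $\epsilon<1/2$, would give total time $\mathcal{O}(m^{3-2\epsilon})$, contrary to the conjecture.

For the upper bound, divide the chain into $\mathcal{O}(\sqrt n)$ ranges of $\mathcal{O}(\sqrt n)$ edges. For each range $u$, store its hulls and the convex piecewise linear function $R_u$. Recursive halving, with $R_w=\max\{R_u,R_w^j,R_v\}$, shows that this function has $\mathcal{O}(|u|\log|u|)$ pieces and can be built in $\mathcal{O}(|u|\log^2|u|)$ time. An update rebuilds $\mathcal{O}(1)$ ranges, and the whole partition is rebuilt after every $\lceil\sqrt n\rceil$ updates.

To evaluate $E_1$, find $R_u$ and the extremes of $H$ in each range by binary search, at the appropriate slope. A single pass over the ranges, carrying the least value of $H$ seen so far, then gives the greatest rise in the chain. $\square$
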